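# The Price of Bounded Gain in Distributed Minimum-Energy Leader Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Kia showed that heterogeneous linear followers on an acyclic digraph can reach each sample of a leader with exactly the centralized minimum energy. Their gain is unbounded at the start of every sampling epoch. We determine how much of this gain can be removed when controllable followers interact only through noise-free state measurements.

Let the loop gains be at most $K$, the epoch have length $T$, and the network have depth $d$. Let the follower models come from a fixed finite set and the sample lie in a known ball. As $d\to\infty$ with $d/(eKT)$ bounded away from one from below, the least worst-case excess energy is asymptotically that of followers who learn the sample with a delay of $1/(eK)$ per hop. For $d\ge eKT$ it grows like $(d/(eKT))^{2d}$, up to a factor $e^{o(d)}$ and an additive constant. The lower bounds cover nonlinear time-varying laws with memory, and linear laws attain the upper bounds. Cycles are allowed. We also prove a logarithmic correction to the lower bound and show that it is sharp for single integrators.

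Finally, on acyclic digraphs we find the least order of gain singularity compatible with exact minimum energy. For generic single-input followers with $n$ states and $q$ out-neighbors it is $t^{-\lceil n/q\rceil}$, whereas the Chung–Kia gain has order $t^{-(2n-1)}$.

## I. Introduction

In leader following, a few agents see the leader and the others must infer its state from their neighbors. When neighbors are seen only through their motion, the feedback that steers the group also carries the information. A limit on the feedback gain therefore limits how early a distant follower can act, and a follower that acts late spends more energy. This paper quantifies that effect for a leader whose state is available only at sampling times.

*Literature review*: Chung and Kia [1], extending their homogeneous result [2], gave a distributed law under which every follower applies its own minimum-energy input toward the latest sample. The energy cannot be improved. However, the law multiplies each neighbor's displacement by an inverse Gramian that diverges at the start of the epoch. Remark 4.2 of [1] discusses this difficulty and suggests regularizations that give up exact arrival. It leaves open how singular the gain must be and what a bounded gain must cost.

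Unbounded gains also occur in prescribed-time regulation [3], and limits under a gain budget are studied in [4]. There the singularity sits at the terminal time and serves to remove an error that the controller already sees. Classical limits for vehicle strings [5] concern disturbances under linear time-invariant control. Signaling through control actions goes back to Witsenhausen [6]. Chen and Gündüz [7] use it to convey a target between two controllers of a noisy plant. To our knowledge, no earlier work determines the trade-off between gain, depth and energy.

Several of our tools are borrowed. The estimate $(Kt)^d/d!$ is the Picard iteration behind the Lieb–Robinson bound [8]. Our logarithmic correction is of the type found by Bramson [9], and Addario-Berry and Ford [10] proved such a correction for a branching random walk with the same constant $1/e$. As in [11], we compare with a solution that vanishes on a moving boundary. Our pulses are truncated exponential sinusoids, a standard device for traveling fronts [12], [13]. They exist because of the $1/e$ oscillation threshold for delay equations [14]. The short-time scaling of Gramians is classical [15].

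*Statement of contributions*: We find the asymptotically optimal energy of exact leader following under a gain bound, including the constant, and locate a transition to exponential energy at depth $eKT$. The propagation estimate alone does not give this result. Its extremal signals grow without bound and carry a single number. We show that its speed can be approached with vanishing signaling energy, while a whole state vector passes through heterogeneous followers that may each have one input. We also show that the energy constraint forces an additional logarithmic delay, and we find its coefficient for single integrators. For exact minimum energy on an acyclic digraph, we give the optimal singularity order of every follower and a linear law that attains it.

*Organization*: Section II fixes notation and Section III poses the problem. Section IV states the results, Section V works out examples, and Section VI concludes. Appendices A–C prove the three theorems.

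## II. Notations

*Notation*: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_2$ for the norm of $L^2[0,T]$. Logarithms are natural. Superscripts $i,j$ label followers. The value of a constant $C$ may change from line to line.

*Graph theoretic notations and definitions*: Follower $i$ observes its out-neighbors $\mathcal N^i_{\rm out}$. A follower is *informed* if it receives the leader's sample. We assume that every follower has a directed path to an informed one. The length of the shortest such path is its *depth* $d_i$, so informed followers have depth $0$. We put $d=\max_i d_i$ and assume $d\ge1$. For each uninformed follower $i$ we fix a *parent*, an out-neighbor of depth $d_i-1$. Cycles are allowed unless we say otherwise.

## III. Problem definition

The followers obey
$$\dot x^i=A^ix^i+B^iu^i,\qquad x^i\in\mathbb R^n,$$
where each $(A^i,B^i)$ belongs to a finite set $\mathcal M$ of controllable pairs. We study one epoch $[0,T]$, with leader sample $\theta$. As in [1], the objective is
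$$x^i(T)=\theta-F^{i0}\quad\text{for all }i,\tag{1}$$
for given offsets $F^{i0}$. Define
$$G^i(t)=\int_0^te^{A^is}B^iB^{i\top}e^{A^{i\top}s}\,ds,\qquad U^i(t)=B^{i\top}e^{A^{i\top}(T-t)}G^i(T)^{-1}.$$
The minimum-energy input is $u^i_\star=U^i(\cdot)(\theta-F^{i0}-e^{A^iT}x^i(0))$. By orthogonality, any input that meets (1) has *excess energy*
$$\|u^i\|_2^2-\|u^i_\star\|_2^2=\|u^i-u^i_\star\|_2^2.\tag{2}$$

The singular gain in [1] acts on the displacements $y^j(t)=x^j(t)-e^{A^jt}x^j(0)$, and we measure gain on the same signals. In an *algorithm*, an informed follower may use $\theta$ in any way. An uninformed follower uses a causal law
$$u^i(t)=\Phi^i_t\big(y^j|_{[0,t]}:j\in\mathcal N^i_{\rm out}\big),$$
which may depend on all problem data except $\theta$. Its *gain* $K^i(t)$ is the least number such that
$$\|B^i\|\,|\Phi^i_t(y)-\Phi^i_t(\tilde y)|\le K^i(t)\max_{j\in\mathcal N^i_{\rm out}}\ \max_{s\le t}|y^j(s)-\tilde y^j(s)|\tag{3}$$
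for all continuous histories. The factor $\|B^i\|$ makes this a loop gain, measured in inverse time. Internal controller states are part of $\Phi^i$.

The sample lies in a known ball, which we take to be $|\theta|\le1$. A ball of radius $\rho$ with any center gives the same problem with excess energies multiplied by $\rho^2$. For every such $\theta$, an algorithm must produce square-integrable inputs that meet (1). Its *cost* $J$ is the supremum of (2) over $i$ and $\theta$. We seek
$$J^\star(K)=\inf\{J:\ K^i(t)\le K\text{ for all uninformed }i\text{ and all }t\}.$$

Subtract from each input the minimum-energy input for $\theta=0$, and subtract its response from the displacement. This changes neither gains nor excess energies. Hence we assume from now on that
$$x^i(0)=0,\qquad F^{i0}=0,\qquad y^i=x^i,\qquad u^i_\star=U^i\theta.$$
The minimum-energy trajectory is then $X^i(t)\theta$, where $X^i(t)=\int_0^te^{A^i(t-s)}B^iU^i(s)\,ds$. For an uninformed follower with $q$ out-neighbors, the law of [1] reads
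$$u^i(t)=\frac1q\sum_{j\in\mathcal N^i_{\rm out}}U^i(t)X^j(t)^{-1}x^j(t).\tag{4}$$

## IV. Main result

Fix $\eta\in(0,1)$. In Lemma 4.1, Theorems 4.1 and 4.2, and their proofs, constants depend only on $\mathcal M$, $T$ and $\eta$. In particular, they do not depend on the graph. Our benchmark is the cost of starting late,
$$E^i(\tau)=\lambda_{\max}\big(G^i(T-\tau)^{-1}-G^i(T)^{-1}\big).$$

**Lemma 4.1.** On $[0,(1-\eta/2)T]$, the function $E^i$ is nondecreasing and Lipschitz, and $\tau/C\le E^i(\tau)\le C\tau$. For each $\tau$ in this interval:

(a) Waiting until $\tau$ and then steering to $\theta$ with minimum energy has excess at most $E^i(\tau)|\theta|^2$.

(b) There is a unit vector $\theta$ such that every input steering $0$ to $\theta$ has excess at least $E^i(\tau)-C|x^i(\tau)|$.

*Proof.* Drop the index $i$. The least energy needed on $[\tau,T]$ is $z^\top G(T-\tau)^{-1}z$, where $z=\theta-e^{A(T-\tau)}x(\tau)$. This gives (a), and it gives (b) when $\theta$ is a top eigenvector. The matrix $G(T-\tau)^{-1}$ is smooth and nondecreasing in $\tau$, and $E(0)=0$. Finally, (a) and (2) give $E(\tau)\ge\int_0^\tau|U\theta|^2$ for every unit $\theta$, and $U(0)\ne0$. $\square$

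**Theorem 4.1 (The price of a bounded gain).** Put $\alpha=d/(eKT)$. There are constants $C,K_0,d_0$ for which the following hold.

(a) If $\alpha\le1-\eta$ and $K\ge K_0$, then
$$-\frac CK\ \le\ J^\star(K)-\max_iE^i\Big(\frac{d_i}{eK}\Big)\ \le\ \frac{C\,d^{1/3}}K.$$

(b) Under the same conditions, for every follower with $d_i\ge3$,
$$J^\star(K)\ge E^i\Big(\frac{d_i+\log d_i-4\log\log d_i}{eK}\Big)-\frac CK.$$

(c) If $\alpha\ge1$ and $d\ge d_0$, then
$$\frac{\alpha^{2d}}C-1\ \le\ J^\star(K)\ \le\ C\Big(\frac\alpha{1-\eta}\Big)^{2d}.$$

The upper bounds are attained by linear algorithms in which each uninformed follower observes only its parent.

The proof is in Appendix A.

**Remark 4.1 (Sharpness).** By Lemma 4.1, the maximum in (a) is at least $d/(CK)$. Thus (a) determines $J^\star(K)$ with relative error $O(d^{-2/3})$. Since $\eta$ is arbitrary, (c) gives $1+J^\star(K)=\alpha^{2d}e^{o(d)}$. To leading order, nonlinear laws and edges outside a shortest-path forest bring no benefit.

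**Remark 4.2 (Implementation).** Each follower relays the coordinates of $\theta$ by $n$ short pulses and then steers with minimum energy. It starts each pulse while its parent's pulse is still rising. The schedule uses a common clock, the numbers $d_i$ and $d$, and constants determined by $\mathcal M$, $T$ and $\eta$. A follower also needs its parent's model, offset and initial state. By linearity, arrival is exact for all $\theta\in\mathbb R^n$, so the algorithm can be repeated in every epoch.

**Remark 4.3 (Local feedback).** The lower bounds use only that every agent observed by $i$ has depth at least $d_i-1$. They remain valid if $\Phi^i$ also reads $y^i$ and the maximum in (3) includes $j=i$.

The coefficient of $\log d_i$ in (b) cannot be increased. We show this for single integrators, the class to which [1, Remark 4.6] reduces output tracking.

**Theorem 4.2 (The logarithmic term is sharp).** Let $A^i=0$ and $B^i=I$ for all $i$, so that $E^i(\tau)=E(\tau)=\frac1{T-\tau}-\frac1T$. If $\alpha\le1-\eta$ and $K\ge K_0$, then
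$$J^\star(K)\le E\Big(\frac{d+\log d}{eK}\Big)+\frac CK.$$
Hence, for $d\ge3$,
$$J^\star(K)=E\Big(\frac{d+\log d}{eK}\Big)+O\Big(\frac{\log\log d}K\Big).$$

The proof is in Appendix B.

We now turn to algorithms of cost zero, such as (4). For $\theta\ne0$, let $\operatorname{ord}^j(\theta)$ be the order of vanishing of $U^j(t)\theta$ at $t=0$. By controllability it is at most $n-1$. For an uninformed follower $i$, define
$$o^i(\theta)=\min_{j\in\mathcal N^i_{\rm out}}\operatorname{ord}^j(\theta),\qquad \mu^i=1+\max_{\theta\ne0}\big(o^i(\theta)-\operatorname{ord}^i(\theta)\big).$$
Then $1\le\mu^i\le n$. If some out-neighbor has the same model as $i$, then $\mu^i=1$.

**Theorem 4.3 (The least singular gain for exact minimum energy).** Let the graph be acyclic. There are $c,C>0$, depending on the network and $T$, such that the following hold.

(a) In every algorithm of cost zero, each uninformed follower has $K^i(t)\ge c\,t^{-\mu^i}$ for almost all sufficiently small $t>0$.

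(b) Let informed followers apply $U^i\theta$, and let the others apply
$$u^i(t)=U^i(t)\Big(\int_0^t\mathbf X^\top\mathbf X\,ds\Big)^{-1}\int_0^t\mathbf X^\top\mathbf x\,ds,\tag{5}$$
where $\mathbf X$ and $\mathbf x$ stack $X^j$ and $x^j$ over $j\in\mathcal N^i_{\rm out}$. This algorithm has cost zero, and $K^i(t)\le C\,t^{-\mu^i}$ on $(0,T]$.

**Corollary 4.1 (Generic single-input followers).** Fix $T$ and an acyclic graph. For Lebesgue-almost every choice of single-input pairs $(A^i,B^i)$, an uninformed follower with $q$ out-neighbors has $\mu^i=\lceil n/q\rceil$. Its gain under (4) has exact order $t^{-(2n-1)}$ as $t\to0$.

Both statements are proved in Appendix C.

**Remark 4.4 (The role of memory).** Suppose that $i$ has a single out-neighbor $j$. Since $X^j(t)$ is invertible, any memoryless law of cost zero agrees with (4) on the states that $j$ can occupy. In this case the improvement in (5) requires memory.

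## V. Demonstrative examples

### A. A string of single integrators

Let $d\to\infty$ with $\alpha\in(0,1)$ fixed. By Theorem 4.1, the optimal excess tends to $\alpha/(1-\alpha)$ times the centralized energy $1/T$ of a unit sample.

For comparison, suppose each follower waits for a rectangular pulse to end and then repeats it. The gain bound forces a pulse width of at least $1/K$. At $d=KT$, this relay uses the whole epoch. The optimal algorithm at that depth has a limiting excess of only $1/(e-1)\approx58\%$.

### B. An oscillator followed by a double integrator

Take $T=2\pi$, with position and velocity as the state. Let follower 1 be an informed oscillator $\ddot x+x=u$. Let follower 2 be a double integrator that observes it. Then
$$U^1(t)=\tfrac1\pi\begin{bmatrix}-\sin t&\cos t\end{bmatrix},\qquad U^2(0)=\begin{bmatrix}6/T^2&-2/T\end{bmatrix}.$$
For $\theta=(1,0)^\top$ we have $\operatorname{ord}^1(\theta)=1$ and $\operatorname{ord}^2(\theta)=0$. Thus $\mu^2=2$. Law (5) has the optimal order $t^{-2}$, while (4) has order $t^{-3}$ by Lemma C.1.

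The rows $U^1(0)$ and $U^2(0)$ are independent. A third follower that observes both agents therefore needs only order $t^{-1}$, whatever its model.

## VI. Conclusion

Exact minimum-energy following on an acyclic graph needs a singular gain, and law (5) has the least possible order. With gain at most $K$, exact arrival remains possible. In deep networks it costs a delay of $1/(eK)$ per hop, until depth $eKT$, beyond which the energy is exponential. Two questions remain open. We do not know whether the error $d^{1/3}$ in Theorem 4.1(a) can be reduced to $\log d$ for general followers. We also do not know whether the $\log\log d$ error in Theorem 4.2 can be removed.

## Appendix A

This appendix proves Theorem 4.1. Let $a=\max_{(A,B)\in\mathcal M}\|A\|$. We begin with three scalar lemmas. The first concerns the Abel-type polynomials
$$f_k(s)=\frac{e^{-k}(k-s)s^{k-1}}{k!},\qquad k\ge1.$$

**Lemma A.1.** We have $f_{k+1}'=f_k/e$ and $f_{k+1}(0)=0$. For $0\le x\le k$,
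$$0\le f_k(k-x)\le2xe^{-x}k^{-3/2}.$$
If also $x\le\min(\sqrt k,k/2)$, then $f_k(k-x)\ge e^{-2}xe^{-x}k^{-3/2}$.

*Proof.* The identities follow by direct calculation. Next,
$$f_k(k-x)=x\,\frac{e^{-k}k^{k-1}}{k!}\,(1-x/k)^{k-1}.$$
By Stirling's bounds, the middle factor lies between $e^{-1}k^{-3/2}$ and $(2\pi)^{-1/2}k^{-3/2}$. The last factor is at most $e^{1-x}$. For $x\le k/2$ it is at least $e^{-x-x^2/k}$. $\square$

**Lemma A.2.** For $0<\varphi\le1$, put
$$h=\frac{\varphi}{\sin\varphi}\,e^{-\varphi\cot\varphi},\qquad w=\frac{\pi h}\varphi.$$
Then $1\le eh\le1+C\varphi^2$ and $1/\varphi\le w\le C/\varphi$. There is a function $g:\mathbb R\to[0,1]$, positive on $[0,w-h)$ and zero elsewhere, such that $\int g=1$ and
$$g(s-h)\le\int_0^sg\qquad(s\ge0).$$

*Proof.* The bounds follow from $\sin\varphi\le\varphi\le\tan\varphi$ and Taylor expansion. The complex number $\zeta=\varphi(\cot\varphi+\mathrm i)/h$ satisfies $\zeta=e^{\zeta h}$. Hence
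$$Y(s)=\operatorname{Im}e^{\zeta s}=e^{s\operatorname{Re}\zeta}\sin(\pi s/w)$$
satisfies $Y'(s)=Y(s+h)$. On $[0,w]$, the function $Y$ increases until $w-h$ and then decreases.

Take $g=Y'\mathbf 1_{[0,w-h)}/Y(w-h)$, so that $\int g=1$. For $h\le s\le w$,
$$g(s-h)=\frac{Y(s)}{Y(w-h)}\le\frac{\max_{[0,s]}Y}{Y(w-h)}=\int_0^sg\le1.$$
For other $s$, the left side is zero. $\square$

**Lemma A.3.** There is $C_1\ge1$, depending only on $n$, with the following property. Let $\Delta>0$, $\|A\|\Delta\le1$, $b\in\mathbb R^n$ and $p\in L^1[0,\Delta]$. Then $p$ extends to $[0,2\Delta]$ so that
$$\int_0^{2\Delta}e^{-As}b\,p(s)\,ds=0,\qquad |p|\le\frac{C_1}\Delta\int_0^\Delta|p|\quad\text{on }(\Delta,2\Delta].$$

*Proof.* Consider the functions $f(s)=\lambda^\top e^{-As}b$, for $\lambda\in\mathbb R^n$. By Cayley–Hamilton, $\sigma\mapsto f(\Delta\sigma)$ solves a monic differential equation of order $n$ with characteristic roots in the closed unit disk. Such equations, with unit initial data, form a compact family. No solution in that family vanishes identically on $[1,2]$. Therefore
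$$\max_{[0,\Delta]}|f|\le\frac{C_1}\Delta\int_\Delta^{2\Delta}|f|.$$
On this subspace of $L^1[\Delta,2\Delta]$, the functional $f\mapsto-\int_0^\Delta fp$ has norm at most $C_1\Delta^{-1}\int_0^\Delta|p|$. By Hahn–Banach, it is represented by a function with that uniform bound. This function is the extension. $\square$

*Proof of Theorem 4.1.*

**Step 1: propagation.** Take an algorithm with gain at most $K$ and finite cost $J$. For a unit vector $\theta$, let $v^j$ and $\xi^j$ be half the differences between the inputs and between the states for the samples $\theta$ and $-\theta$. Then $\xi^j$ is the response to $v^j$, and
$$\xi^j(T)=\theta,\qquad\|v^j-U^j\theta\|_2^2\le J.$$
Put $z_\ell(t)=\max_{j:\,d_j\ge\ell}\max_{s\le t}|\xi^j(s)|$. Cauchy–Schwarz gives
$$z_\ell(t)\le z_0(t)\le C(\sqrt{Jt}+t).\tag{A.1}$$
A follower $j$ of depth at least $\ell+1$ observes only followers of depth at least $\ell$. By (3), $\|B^j\||v^j(t)|\le Kz_\ell(t)$. Hence
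$$z_{\ell+1}(t)\le K\int_0^te^{a(t-r)}z_\ell(r)\,dr.\tag{A.2}$$
Iterating, and using $d!\ge(d/e)^d$, we get
$$1\le z_d(T)\le C(1+\sqrt J)\frac{(KT)^d}{d!}\le C(1+\sqrt J)\,\alpha^{-d}.$$
This proves the lower bound in (c).

**Step 2: the logarithmic delay.** We now use (A.1) at every depth. Assume the conditions of (b), and put
$$D=d_i,\qquad s_*=D+\log D-4\log\log D,\qquad\tau=\frac{s_*}{eK}.$$
Then $D-2\le s_*\le D+\log D$, and $\tau\le(1-\eta/2)T$ if $K_0$ is large. We may assume $J\le E^i(\tau)\le CD/K$, since otherwise there is nothing to prove. Choose $\theta$ as in Lemma 4.1(b).

For $s=eKt$, set $Z_\ell(s)=Ke^{-at}z_\ell(t)$. On $[0,eKT]$, inequalities (A.1) and (A.2) give
$$Z_\ell(s)\le M(1+s),\qquad Z_{\ell+1}(s)\le\frac1e\int_0^sZ_\ell,\qquad M=C\sqrt D.\tag{A.3}$$
Let $L=\lceil3\log D\rceil$ and $m=(L+2)^2$. Define
$$\Psi_\ell(s)=Me^{L+4}(L+2)^3f_{\ell+m}(s+m-L-2)+M(D+L+2)\,e^{s-\ell-L}.$$
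By Lemma A.1, $\Psi_{\ell+1}'=\Psi_\ell/e$, and both terms of $\Psi_\ell$ are nonnegative on $[0,\ell+L+1]$. We claim that for $0\le\ell\le D$,
$$Z_\ell\le\Psi_\ell\quad\text{on }[0,\ell+L+1]\cap[0,eKT].$$

For $\ell=0$, apply Lemma A.1 with $k=m$ and $x=L+2-s\in[1,L+2]$. It gives $f_m(m-x)\ge e^{-L-4}(L+2)^{-2}$. Thus $\Psi_0\ge M(L+2)\ge Z_0$.

Suppose the claim holds for some $\ell<D$. For $s\le\ell+L+1$, integration gives
$$Z_{\ell+1}(s)\le\Psi_{\ell+1}(s)-\Psi_{\ell+1}(0)\le\Psi_{\ell+1}(s).$$
For $\ell+L+1\le s\le\ell+L+2$, the second term of $\Psi_{\ell+1}$ is at least $M(D+L+2)\ge M(1+s)$. By (A.3), the claim follows.

Now use the upper bound of Lemma A.1 with $x=D+L+2-s_*\le L+4$:
$$Z_D(s_*)\le CM(\log D)^4D^{-3/2}e^{s_*-D}=CMD^{-1/2}\le C.$$
Thus $|\xi^i(\tau)|\le C/K$. Lemma 4.1(b), applied to $v^i$, gives $J\ge E^i(\tau)-C/K$. This proves (b).

Since $s_*\ge D-2$ and $E^i$ is nondecreasing and Lipschitz, we also have $J\ge E^i(d_i/(eK))-C/K$. For $d_i\le2$ this inequality follows from $E^i(\tau)\le C\tau$. This proves the lower bound in (a).

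**Step 3: the pulses.** We prove both upper bounds with one construction. Let $\gamma\ge1$ and $K'=\gamma K$. Assume
$$K'\ge K_0,\qquad d\le(1-\eta)eK'T.\tag{A.4}$$
Apply Lemma A.2 with $\varphi=d^{-1/3}/C_1$, so that $C_1\le w\le Cd^{1/3}$. Put
$$\kappa=K'-4aw,\qquad\delta=h/\kappa,\qquad\Delta=w/\kappa,\qquad\tau_\ell=\ell\delta+2n\Delta.$$
By (A.4), $w\le C(K')^{1/3}$. For large $K_0$ we therefore have $\kappa\ge K'/2$ and $a\Delta\le1/4$. Also $\delta\le(1+C\varphi^2+Cw/K')/(eK')$. Using $d\le eK'T$, we obtain for all $\ell\le d$
$$\tau_\ell\le\frac\ell{eK'}+\frac{Cd^{1/3}}{K'}\le(1-\eta/2)T.\tag{A.5}$$

Let $p(t)=g(\kappa t)$. For each follower $j$, choose an input direction $\omega^j$ such that $|\omega^j|=1/\|B^j\|$ and $b^j=B^j\omega^j$ is a unit vector. Let $p^j$ be the extension of $p|_{[0,\Delta]}$ given by Lemma A.3 for $(A^j,b^j)$, set to zero outside $[0,2\Delta)$.

The input $\omega^jp^j$ takes follower $j$ from $0$ back to $0$ in time $2\Delta$. On the second half of that interval, $|p^j|\le C_1/w\le1$. Hence $|p^j|\le1$ everywhere, and $\int|p^j|^2\le(1+C_1)/\kappa$.

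For $0\le r\le\Delta$, define
$$\psi^j(r)=\int_0^rb^{j\top}e^{A^j(r-s)}b^j\,p(s)\,ds.$$
On $[0,\Delta]$ we have $\|e^{A^js}-I\|\le2a\Delta$. Moreover $K'(1-2a\Delta)\ge K'-4aw=\kappa$. Thus $K'\psi^j(r)\ge\kappa\int_0^rp$. By Lemma A.2, the right side is at least $p(r-\delta)$, is positive for $r>0$, and equals $1$ at $r=\Delta$. Consequently, for all $i,j$ and $r\ge0$,
$$|p^i(r-\delta)|\le K'\psi^j(\min(r,\Delta)),\qquad K'\psi^j(\Delta)\ge1.\tag{A.6}$$

**Step 4: the algorithm.** Let $H$ be a constant, chosen below. A follower $i$ of depth $\ell$ is to apply
$$u^i(t)=\begin{cases}H\gamma^{d-\ell}\,\omega^i\displaystyle\sum_{k=1}^n\theta_k\,p^i\big(t-\ell\delta-2(k-1)\Delta\big),&t<\tau_\ell,\\[2mm] B^{i\top}e^{A^{i\top}(T-t)}G^i(T-\tau_\ell)^{-1}\theta,&t\ge\tau_\ell.\end{cases}\tag{A.7}$$
Its $n$ pulses have disjoint supports, and each returns the state to $0$. Hence $x^i(T)=\theta$. By Lemma 4.1(a), the excess for $|\theta|\le1$ is at most
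$$E^i(\tau_\ell)+CH^2\gamma^{2d}/K'.\tag{A.8}$$

It remains to generate (A.7) with gain at most $K$. Informed followers apply it directly. Suppose, by induction on depth, that the parent $j$ of $i$ applies it. The parent's $k$th pulse starts at $t_k=(\ell-1)\delta+2(k-1)\Delta$, so
$$\theta_k=\frac{b^{j\top}x^j(t_k+r)}{H\gamma^{d-\ell+1}\psi^j(r)}\qquad(0<r\le\Delta).\tag{A.9}$$

During its own $k$th pulse, follower $i$ substitutes (A.9) into (A.7), with $r=\min(t-t_k,\Delta)$. This law is linear and causal. By (A.6), its gain is
$$\frac{|p^i(t-t_k-\delta)|}{\gamma\,\psi^j(r)}\le K.$$

For $t\ge\tau_\ell$, the follower reads every coordinate from (A.9) with $r=\Delta$. By (A.6), each reading has Lipschitz constant at most $K/H$. By (A.5), the matrix in the second line of (A.7) has norm at most $C$. The gain is therefore at most $CK/H$, which is at most $K$ for a large constant $H$.

For (a), take $\gamma=1$ and combine (A.5), (A.8) and the Lipschitz property of $E^i$. For (c), take $\gamma=\alpha/(1-\eta)$. Then $K'=d/((1-\eta)eT)$, so (A.4) holds for $d\ge d_0$, and (A.8) is at most $C\gamma^{2d}$. $\square$

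## Appendix B

*Proof of Theorem 4.2.* For bounded $d$, the upper bound follows from Theorem 4.1(a). We therefore take $d$ larger than a suitable constant.

A follower of depth $\ell$ will apply $\sigma_\ell(t)\theta$, where
$$\sigma_\ell\ge0,\qquad\int_0^T\sigma_\ell=1,\qquad\sigma_{\ell+1}(t)\le K\int_0^t\sigma_\ell.\tag{B.1}$$
An uninformed follower generates this input by multiplying its parent's current state by a time-varying scalar in $[0,K]$. We build $\sigma_\ell$ from two waves. A fast wave informs the deepest followers, and a slower wave informs the rest.

**The fast wave.** Put
$$H=\frac2{\eta T},\qquad\Lambda=\max(2e^3H,5T),\qquad\beta=(\Lambda^2d)^{1/d},\qquad\rho_\ell=\frac{\sqrt d}\Lambda\,\frac{\beta^\ell}{(\ell+1)^{3/2}}.$$
For large $d$, we have $1\le\beta\le1+(\log d+C)/d\le e$. Define
$$P_\ell(t)=\frac{\sqrt d}\Lambda\,\beta^\ell f_{\ell+1}(eKt/\beta)\quad\text{for }0\le eKt\le\beta(\ell+1),$$
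and $P_\ell=0$ afterward. Lemma A.1 gives
$$P_{\ell+1}(t)\le K\int_0^tP_\ell,\qquad e^{-3}\rho_{\ell+1}\le K\int P_\ell\le\rho_{\ell+1},\qquad\int P_\ell^2\le\frac{\rho_\ell^2}K.\tag{B.2}$$
Here the middle estimate uses $K\int P_\ell=\sqrt d\,\Lambda^{-1}\beta^{\ell+1}f_{\ell+2}(\ell+1)$. For $\ell\le d$, the pulse $P_\ell$ ends by time $(\ell+\log d+C)/(eK)$.

For large $d$, the amplitudes satisfy:

- $\rho_\ell\le9\Lambda$ for $d/2\le\ell\le d+1$, because $\beta^d=\Lambda^2d$;
- $\rho_\ell\le\sqrt d/\Lambda$ for $0\le\ell\le d+1$, because $\log\rho_\ell$ is convex in $\ell$;
- $\rho_\ell\ge\Lambda/2$ for $d-\sqrt d<\ell\le d$, because $\beta^{\sqrt d}\to1$.

**The slow wave.** Apply Lemma A.2 with $\varphi=d^{-1/3}$. Put $Q_\ell(t)=Hg(Kt-\ell h)$ for $\ell\le d-\sqrt d$, and $Q_\ell=0$ for larger $\ell$. Then $Q_{\ell+1}(t)\le K\int_0^tQ_\ell$. Each nonzero $Q_\ell$ satisfies $K\int Q_\ell=H$ and $\int Q_\ell^2\le H^2/K$, and it ends by time $(\ell+Cd^{1/3})/(eK)$.

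**The inputs.** Let $\tau_\ell$ be the time at which both $P_\ell$ and $Q_\ell$ have ended. For large $d$,
$$eK\tau_\ell\le d+\log d+C\quad(\ell\le d),\qquad eK\tau_\ell\le2d/3\quad(\ell\le d/2).$$
Set $\sigma_\ell=P_\ell+Q_\ell$ before $\tau_\ell$. Afterward, let $\sigma_\ell$ be the constant
$$\frac{1-\int(P_\ell+Q_\ell)}{T-\tau_\ell}.$$
For large $K_0$, we have $\tau_\ell\le(1-\eta/2)T$ and $\int(P_\ell+Q_\ell)\le C\sqrt d/K\le1$. The constant therefore lies in $[0,H]$.

Let $\ell\ge1$. Before $\tau_\ell$, the inequality $\sigma_\ell(t)\le K\int_0^t\sigma_{\ell-1}$ follows by adding the inequalities for the two waves. After $\tau_\ell$, it suffices to show that the right side is at least $H$. If $\ell\le d-\sqrt d$, the completed pulse $Q_{\ell-1}$ contributes $H$. Otherwise the completed pulse $P_{\ell-1}$ contributes at least $e^{-3}\rho_\ell\ge H$. Thus (B.1) holds.

**The cost.** By (B.2), the excess at depth $\ell$ is at most
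$$E(\tau_\ell)+2(\rho_\ell^2+H^2)/K.$$
For $\ell\ge d/2$, this is at most $E((d+\log d)/(eK))+C/K$. For $\ell\le d/2$, the bound $E'\ge T^{-2}$ gives
$$E(\tau_\ell)\le E\Big(\frac d{eK}\Big)-\frac d{3eKT^2}.$$
Since $\Lambda\ge5T$, the negative term absorbs $2\rho_\ell^2/K\le2d/(\Lambda^2K)$. This proves the upper bound. The two-sided estimate follows from Theorem 4.1(b), because $E$ is Lipschitz. $\square$

## Appendix C

*Proof of Theorem 4.3.* (a) Choose a unit vector $\theta$ attaining the maximum in the definition of $\mu^i$. In an algorithm of cost zero, every input equals $U^j\theta$ almost everywhere. As $t\to0$, the out-neighbors of $i$ therefore satisfy $\max_{s\le t}|x^j(s)|=O(t^{o^i(\theta)+1})$, while $|U^i(t)\theta|\ge c\,t^{\operatorname{ord}^i(\theta)}$. For the sample $0$, all these signals vanish. Applying (3) to the two samples proves (a).

(b) Each $X^j(s)$ is invertible for $s>0$, so (5) is well defined. If the out-neighbors move along $\mathbf x=\mathbf X\theta$, then (5) gives $u^i=U^i\theta$. Induction along a topological ordering shows that the cost is zero.

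The sets $V_k=\{0\}\cup\{\theta:o^i(\theta)\ge k\}$ are nested subspaces. Choose a basis $s_1,\dots,s_n$ such that each $V_k$ is spanned by the basis vectors it contains. Put
$$k_r=o^i(s_r),\qquad S=[s_1\ \cdots\ s_n],\qquad D_t=\operatorname{diag}(t^{k_r+1}),\qquad\mathbf X_t(\sigma)=\mathbf X(t\sigma)SD_t^{-1}.$$
As $t\to0$, the $r$th column of $\mathbf X_t$ converges uniformly on $[0,1]$ to $\sigma^{k_r+1}\chi_r/(k_r+1)!$. Here $\chi_r$ stacks the vectors $B^j\,\partial_t^{k_r}U^j(0)\,s_r$ over the out-neighbors.

These limiting columns are linearly independent. Different powers of $\sigma$ cannot cancel, so consider a relation $\sum_{k_r=k}c_r\chi_r=0$. Let $\theta=\sum_{k_r=k}c_rs_r$. The columns of $U^j$ lie in the range of $B^{j\top}$, on which $B^j$ is injective. Hence $\partial_t^kU^j(0)\theta=0$ for every out-neighbor $j$, so $\theta\in V_{k+1}$. The choice of basis forces all $c_r$ to vanish.

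It follows that $W_t=\int_0^1\mathbf X_t^\top\mathbf X_t\,d\sigma$ extends to a continuous positive definite matrix on $[0,T]$. Law (5) can be written as
$$u^i(t)=U^i(t)SD_t^{-1}W_t^{-1}\int_0^1\mathbf X_t(\sigma)^\top\mathbf x(t\sigma)\,d\sigma.$$
Its gain is at most
$$C\|U^i(t)SD_t^{-1}\|\le C\max_r t^{\operatorname{ord}^i(s_r)-k_r-1}\le Ct^{-\mu^i}.\qquad\square$$

**Lemma C.1.** Let follower $j$ have one input. Suppose that some $\theta$ has $\operatorname{ord}^j(\theta)=n-1$ and $U^i(0)\theta\ne0$. Then $\|U^i(t)X^j(t)^{-1}\|$ has exact order $t^{-(2n-1)}$ as $t\to0$.

*Proof.* Let $\Gamma(t)=\int_0^tU^{j\top}U^j\,ds$. Then $\Gamma(t)=G^j(T)^{-1}e^{A^j(T-t)}X^j(t)$, so it suffices to estimate $U^i\Gamma^{-1}$.

By controllability, the rows $\partial_t^kU^j(0)$, $0\le k<n$, are independent. We can therefore choose a basis $S$ whose $r$th vector has order $r-1$ and whose last vector is $\theta$. With $D_t=\operatorname{diag}(1,t,\dots,t^{n-1})$, write $S^\top\Gamma(t)S=tD_t\Gamma_tD_t$. As $t\to0$, the matrix $\Gamma_t$ tends to the Gram matrix $\Gamma_0$ of nonzero multiples of $1,\sigma,\dots,\sigma^{n-1}$ on $[0,1]$. Hence
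$$t^{2n-1}\Gamma(t)^{-1}=S\,(t^{n-1}D_t^{-1})\,\Gamma_t^{-1}\,(t^{n-1}D_t^{-1})\,S^\top\longrightarrow(\Gamma_0^{-1})_{nn}\,\theta\theta^\top.$$
Multiplying on the left by $U^i(t)$ gives a nonzero limit. $\square$

*Proof of Corollary 4.1.* Let $R^j$ be the invertible matrix with rows $\partial_t^kU^j(0)$, $0\le k<n$. Replacing $(A^j,B^j)$ by $(SA^jS^{-1},SB^j)$ replaces $R^j$ by $R^jS^{-1}$. Thus the matrices $R^j$ can be prescribed independently as arbitrary invertible matrices.

List the rows of the $q$ out-neighbors of $i$ in order of increasing $k$. Consider three conditions:

1. The first $n$ rows of the list are independent.
2. The first $n-1$ rows, together with $U^i(0)$, are independent.
3. For each out-neighbor $j$, the first $n-1$ rows of $R^j$, together with $U^i(0)$, are independent.

Each condition asks that certain determinants be nonzero. After clearing the denominators $\det G^j(T)$ and $\det G^i(T)$, these determinants are real analytic in all entries of the pairs. By the first paragraph, none vanishes identically. So all three conditions hold outside a null set.

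Condition 1 gives $o^i(\theta)\le\lceil n/q\rceil-1$ for every $\theta\ne0$. By condition 2, some $\theta$ is annihilated by the first $n-1$ rows and has $U^i(0)\theta\ne0$. For this $\theta$,
$$\operatorname{ord}^i(\theta)=0,\qquad o^i(\theta)\ge\lfloor(n-1)/q\rfloor=\lceil n/q\rceil-1.$$
Hence $\mu^i=\lceil n/q\rceil$.

Condition 3 lets us apply Lemma C.1 to every out-neighbor. The gain of (4) is within a factor $q$ of $\|B^i\|\max_j\|U^i(t)X^j(t)^{-1}\|$, so it has exact order $t^{-(2n-1)}$. $\square$
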